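# Dempster's Rules from the Vacuous Belief: a short proof of the Klawonn-Smets theorem.

Claude

*Autonomous unpublished manuscript*

### Abstract:

Klawonn and Smets proved that the Dempsterian matrices form the largest commuting family of specialization matrices that contains the conditionings. We give a short proof in which no entry of a matrix product is computed and no property of Dempster's rule of combination is assumed. Every categorical belief is a conditioning of the vacuous belief, so a matrix that commutes with conditioning is fixed by its effect on the vacuous belief. Their two minimal commitment theorems are obtained together from one comparison of rows.

## 1. INTRODUCTION.

In the transferable belief model, new evidence moves belief masses from sets to their subsets. Such a move is described by a **specialization matrix** (Yager 1986, Dubois and Prade 1986, Kruse and Schwecke 1990). Klawonn and Smets (1992) explained why, among all these matrices, one should use those given by Dempster's rule of combination: they commute with each other, and no other specialization commutes with every conditioning. This is their main result (their Theorems 2 and 3).

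To exclude the other matrices, they compute the general entry of the product of a specialization and a conditioning, in both orders. They equate the two expressions for all triples of subsets, set the row index equal to the whole frame, and recognize the explicit formula for conditioning. To show that Dempsterian matrices commute, they use the associativity and commutativity of Dempster's rule, together with its matrix representation, which they state without proof.

These computations and auxiliary facts can all be dropped. The first half of the theorem becomes a chain of four equalities, each of which is a definition or the hypothesis. The second half holds because mixtures of commuting matrices commute.

The ingredients are not new. The special role of the row indexed by the frame is already present in the last step of Klawonn and Smets. Our chain is the classical argument that a map commuting with the right multiplications of a ring is a left multiplication, as one sees by evaluating it at the unit (Jacobson 1985). The description of combination as a mixture of conditionings is recorded in Smets (1991), and matrix methods for belief functions are developed in Smets (1997, 2002) and Monney (2001). We did not have the full text of these last three papers at hand. The only proof of the characterization known to us is the original one, and our comparisons refer to it. No cited result is used in the proofs below.

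Sections 2 and 3 give the definitions. The main theorem is proved in section 4. Section 5 covers the two remaining theorems of Klawonn and Smets.

## 2. BELIEFS AND COMMITMENT.

Let $\Omega$ be a finite set. A **basic belief assignment** (bba) is a function $m:2^\Omega\to[0,1]$ whose values sum to 1. As in the theorems of Klawonn and Smets, $m(\emptyset)>0$ is allowed and nothing is normalized.

We write bba's as row vectors. The **categorical bba** $e_A$ gives mass 1 to $A$, so that $m=\sum_A m(A)\,e_A$. The **vacuous bba** is $e_\Omega$.

The **plausibility** of $D\subseteq\Omega$ under $m$ is

$$pl[m](D)=\sum_{X\cap D\neq\emptyset}m(X).$$

It is linear in $m$ and nondecreasing in $D$. We write $m\sqsubseteq m'$, and call $m$ **at least as committed** as $m'$, when $pl[m](D)\le pl[m'](D)$ for all $D$.

## 3. SPECIALIZATION MATRICES.

A matrix $S$ indexed by the subsets of $\Omega$ updates $m$ into $mS$. Its row $A$ is $e_AS$. It is a **specialization matrix** if, for every $A$, the row $e_AS$ is a bba with all its mass on subsets of $A$. The set $\Sigma$ of these matrices is clearly convex. Two families of matrices are of interest.

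1) The **conditioning matrix** $S_C$, for $C\subseteq\Omega$, moves the mass of $A$ to $A\cap C$:

$$e_AS_C=e_{A\cap C}.\tag{1}$$

So $mS_C$ is $m$ conditioned on $C$ by Dempster's rule. These matrices form the set $\Sigma_{cond}$.

2) The **Dempsterian matrix** $S_m$ of a bba $m$ has, as its row $A$, the bba $m$ conditioned on $A$:

$$e_AS_m=mS_A.\tag{2}$$

These matrices form the set $\Sigma_D$.

Equations (1) and (2) are the definitions of Klawonn and Smets, written row by row.

## 4. DEMPSTER'S RULE FROM COMMUTATIVITY.

**Theorem 1: The largest commuting family** (Klawonn and Smets 1992, Theorems 2 and 3).

(a) If $S\in\Sigma$ commutes with every conditioning matrix, then $S\in\Sigma_D$.

(b) $\Sigma_{cond}\subseteq\Sigma_D\subseteq\Sigma$, and any two members of $\Sigma_D$ commute.

Hence $\Sigma_D$ is the largest commuting subset of $\Sigma$ that contains $\Sigma_{cond}$.

*Proof.* (a) Let $m$ be the bba $e_\Omega S$. For every $A\subseteq\Omega$,

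$$e_AS\;=\;e_\Omega S_AS\;=\;e_\Omega SS_A\;=\;mS_A\;=\;e_AS_m,$$

by (1), the hypothesis, the choice of $m$, and (2). So $S=S_m$.

(b) By (2) and (1), $e_AS_m=\sum_C m(C)\,e_{C\cap A}=e_A\sum_C m(C)\,S_C$ for every $A$. Thus

$$S_m=\sum_C m(C)\,S_C,\tag{3}$$

and $\Sigma_D$ is the convex hull of $\Sigma_{cond}$. Conditioning matrices are specializations, and they commute because both $S_BS_C$ and $S_CS_B$ send $e_A$ to $e_{A\cap B\cap C}$. Both properties pass to convex combinations. QED

**Note 1:** The link with **Dempster's rule of combination** $\oplus$ is now a consequence. By (3) and (1),

$$m'S_m=\sum_{A,C}m'(A)\,m(C)\,e_{A\cap C},$$

and the right side is the definition of $m'\oplus m$.

**Note 2:** The proof of (a) gives more than was stated. It never uses that masses move to subsets, and it applies the commutation hypothesis to $e_\Omega$ only. So any stochastic matrix that commutes with the conditionings *for a totally ignorant agent* is already a Dempsterian specialization.

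## 5. BOTH RULES FROM MINIMAL COMMITMENT.

Klawonn and Smets also characterize each of Dempster's rules as a least committed specialization, by two separate computations. One suffices. We keep their idea of comparing rows for the rule of combination, and obtain the rule of conditioning as a special case.

**Theorem 2: The rule of combination** (Klawonn and Smets 1992, Theorem 4).

Fix a bba $m_0$, and let $\Sigma_0$ consist of the $S\in\Sigma$ such that $mS\sqsubseteq m_0$ for every bba $m$. Then $S_{m_0}\in\Sigma_0$, and $mS\sqsubseteq mS_{m_0}$ for every $S\in\Sigma_0$ and every bba $m$.

*Proof.* We have $S_{m_0}\in\Sigma$ by Theorem 1(b). As plausibility is linear, it is enough to check both inequalities for $m=e_A$. The set $X\cap A$ meets $D$ exactly when $X$ meets $A\cap D$. Hence, by (2) and (1),

$$pl[e_AS_{m_0}](D)=pl[m_0](A\cap D)\le pl[m_0](D),$$

so $S_{m_0}\in\Sigma_0$. If $S\in\Sigma_0$, then $e_AS$ has all its mass on subsets of $A$, and $e_AS\sqsubseteq m_0$. Therefore

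$$pl[e_AS](D)=pl[e_AS](A\cap D)\le pl[m_0](A\cap D)=pl[e_AS_{m_0}](D).$$

QED

**Corollary: The rule of conditioning** (Klawonn and Smets 1992, Theorem 1).

Fix $C\subseteq\Omega$, and let $\Sigma^*$ consist of the $S\in\Sigma$ such that $pl[mS](\overline C)=0$ for every bba $m$. Then $S_C\in\Sigma^*$, and $mS\sqsubseteq mS_C$ for every $S\in\Sigma^*$ and every bba $m$.

*Proof.* Take $m_0=e_C$, so that $S_{m_0}=S_C$ by (3). The function $pl[e_C]$ is 0 on the subsets of $\overline C$ and 1 elsewhere. So $m'\sqsubseteq e_C$ is equivalent to $pl[m'](\overline C)=0$. Thus $\Sigma_0=\Sigma^*$, and Theorem 2 applies. QED

**Note 3:** In the formula displayed in the original Theorem 1, the two sides of $\sqsubseteq$ are interchanged. This is a misprint: the wording of that theorem and its proof both give the direction stated here.

## 6. CONCLUSIONS.

The four theorems of Klawonn and Smets rest on three observations:

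1. Conditioning the vacuous bba produces every categorical bba. So a specialization that commutes with conditioning is Dempsterian.

2. Dempsterian matrices are the mixtures of conditioning matrices. So they commute.

3. A subset of $A$ can meet $D$ only inside $A\cap D$. So both of Dempster's rules are least committed.
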